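\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\wh}{\widehat}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\title{\bf The Exact Regret--Variance Frontier in Online Decision Making with High-dimensional Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how precisely the parameters of a sparse linear contextual bandit can be inferred under a regret budget $R$. Without covariate diversity, \citet{duan} obtain a variance of order $1/R$. We show that the smallest variance of a regular procedure is given by a regret-constrained design problem. A polynomial-time policy attains it on every instance, up to a factor arbitrarily close to one, for budgets of larger order than their best regret bound. The lower bound covers all adaptive policies and has the same constant. The gain can be polynomial: three coefficients of a single instance without diversity have optimal variances $2/T$, $1/\sqrt{RT}$ and $1/(2R)$. No sparse precision matrix is needed. Under diversity, the sparsity allowed for $\sqrt T$-consistent inference grows from at most $o(T^{1/3}/\log d)$ to $o(T^{1/2}/\log d)$.
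\end{abstract}

\noindent{\it Keywords:} linear contextual bandit, sparsity, optimal design, debiasing, regret

\section{Introduction}

A clinic that personalizes doses wants two things from one stream of patients. It wants to treat each of them well, and it wants to learn which of their many recorded features affect the response. The first goal favors the action that looks best, while the second may require observing the other one. Online platforms face the same conflict, often with a number of covariates $d$ far above the horizon $T$.

\subsection{Regret and Inference in High-dimensional Contextual Bandits}

In the sparse linear contextual bandit (LCB), the mean reward of each arm is a linear function of at most $s$ covariates. \citet{duan} studied regret and inference jointly in this model. They explore with probability of order $t^{-\gamma}$ and debias by inverse propensity weighting (IPW). Under a margin condition with exponent $\nu$, their Theorems 2 and 3 give regret $\widetilde O(T^{1-\gamma}+T^{1-(1-\gamma)(1+\nu)/2})$ and variance $O(T^{-(1-\gamma)})$. Thus any regret $R$ above $\widetilde O(T^{2/(3+\nu)})$ buys a variance of order $1/R$. Under an additional covariate diversity condition, their Theorems 6 and 7 give variance $O(1/T)$, with logarithmic regret when $\nu=1$. Both limit theorems assume a sparse inverse covariance matrix.

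Without covariates, the inverse law between regret and variance is minimax optimal \citep{simchi,ma}. With covariates, both the cost of a suboptimal action and the information it yields vary from one individual to the next, and uniform exploration ignores this. We therefore ask: \emph{for a given instance and regret budget, what is the smallest attainable variance, and can one policy attain it without knowing the instance?}

\subsection{Main Contributions}

\textit{The Exact Frontier}. We define a design value $N_\kappa(R)$ for any prespecified list of linear functionals, which may contain all coordinates of both arms and their differences. Our policy has regret at most $R$ (Theorem~\ref{thm:regret}) and valid confidence intervals (Theorem~\ref{thm:clt}). Its largest weighted variance is at most $1/N_\kappa(R)$, up to a factor arbitrarily close to one (Theorem~\ref{thm:upper}). No regular procedure with the same regret does better (Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}).

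\noindent\textit{Gains over Inverse Propensity Weighting}. The frontier reaches the IPW variance with at most a fraction $1-\gamma^2$ of the regret of $\varepsilon$-greedy (Proposition~\ref{prop:ipw}). Section~\ref{sec:example} gives an instance without diversity in which one coefficient admits $\sqrt T$-consistent inference at regret $\widetilde O(\sqrt T)$. For another coefficient of that instance, we prove that the inverse law cannot be avoided.

\noindent\textit{Weaker Conditions}. We assume nothing about inverse covariance matrices. With $L$ a logarithmic factor, our sparsity condition is $sL=o(\sqrt R)$ for bounded gaps, and $sL=o(\sqrt T)$ under diversity. The corresponding conditions of \citet{duan} imply $sL=o(R^{\nu/2})$ and $sL=o(T^{\nu/(2+\nu)})$.

\subsection{Other Related Works}

\textit{Regret and inference}. The closest recent work is \citet{ma}. They give an instance-dependent lower bound based on perturbations that vanish at optimal actions. They match it up to constants, in the minimax sense, for several bandits without covariates. Our lower bound starts from the same divergence identity, allows arbitrary perturbations, and is attained instance by instance. \citet{shen} prove efficiency of a one-step estimator for a given stable design, whereas we also optimize over the design.

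\textit{Optimal design}. The unpenalized version of our benchmark is a $c$-optimal analogue of tie-breaker designs, which trade information against short-term gain using a given running variable \citep{morrison,li}. \citet{baldi} adaptively target compound ethical and inferential designs with categorical covariates. \citet{eftekhari} construct offline $c$-optimal designs for the debiased Lasso. Our penalty is a Lagrangian form of the modulus of continuity of \citet{donoho}. It reflects the finding of \citet{vdg} that sparsity can push the variance below the classical bound.

\textit{Debiasing and online learning}. Our estimator has the form used by \citet{zhang}. The balance between variance and max-norm bias follows \citet{jm} and \citet{athey}, and sequential debiasing weights are due to \citet{desh18,desh23}. We generate the weights by the $p$-norm algorithm \citep{gentile}. The policy combines the game view of adaptive design in \citet{degenne} with online dual prices \citep{agrawal}. The pilot is a Dantzig selector \citep{candes}, and its analysis under diversity uses an induction as in \citet{lee}.

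\section{Priced Exploration and Its Regret Performance}

\subsection{Sparse Linear Contextual Bandit and the Design Benchmark}

We write $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_{\max}$ for the Euclidean, $\ell_p$ and maximum norms, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The $l$th entry of $x$ is $x_{(l)}$, the $l$th basis vector is $e_l$, and $\Phi$ is the standard normal distribution function.

At time $t\le T$ we observe $X_t\in\RR^d$, an independent copy of $X$. We choose $a_t\in\{0,1\}$ and receive
\[
y_t=\inp{\beta_{a_t}}{X_t}+\xi_{t,a_t}.
\]
Each $\beta_i$ has at most $s\ge1$ nonzero entries. The pairs $(\xi_{t,0},\xi_{t,1})$ are i.i.d.\ and independent of the covariates and of the policy's randomization. Each $\xi_{t,i}$ has variance $\sigma_i^2\ge\sigma_-^2>0$ and satisfies $\EE e^{x\xi_{t,i}}\le e^{\sigma_+^2x^2/2}$ for all $x\in\RR$. The history through time $t$ is $\cF_t$.

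Stack $\beta=(\beta_0,\beta_1)\in\RR^{2d}$, and let $x^{[a]}\in\RR^{2d}$ contain $x$ in block $a$ and zeros elsewhere. Put $\Delta(x)=\inp{\beta_1-\beta_0}{x}$. The gaps are $g(x,0)=\Delta(x)_+$ and $g(x,1)=(-\Delta(x))_+$, and the regret is $R_T=\EE\sum_tg(X_t,a_t)$. Let $G\ge1$ be a known almost sure bound on $|\Delta(X)|$. We consider budgets $R\le GT$, since no policy can spend more.

The targets are $\theta_j=\inp{c_j}{\beta}$ for $j\le J$. Each $c_j$ is scaled so that $\|c_j\|_{\max}=c_{j(l_j)}=1$ for some index $l_j$. Given weights with $\min_jw_j=1$, we minimize the largest ratio of the $j$th variance to $w_j$. Set $L=\log(2dJT)$. This is of order $\log d$ when $J$ and $T$ are at most polynomial in $d$, as in \citet{duan}.

A \emph{design} is a conditional distribution $\pi(a|x)$. The affordable designs and the information matrix of a design are
\[
\Pi(R)=\Big\{\pi:T\,\EE\sum_a\pi(a|X)g(X,a)\le R\Big\},\qquad
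\cJ(\pi)=T\,\EE\sum_a\pi(a|X)\frac{X^{[a]}X^{[a]\top}}{\sigma_a^2}.
\]
For $\kappa>0$, define
\begin{equation}\label{eq:frontier}
I_\kappa(\pi;c)=\min_{\inp cu=1}\big\{u^\top\cJ(\pi)u+\kappa L\|u\|_1^2\big\},\qquad
N_\kappa(R)=\sup_{\pi\in\Pi(R)}\min_{j\le J}w_jI_\kappa(\pi;c_j).
\end{equation}
If $\cJ(\pi)$ is invertible, then $1/I_\kappa(\pi;c)$ is at most the least squares variance $c^\top\cJ(\pi)^{-1}c$. The penalty discounts directions that are too dense to be consistent with approximate sparsity. The benchmark depends on $\beta$ and on the law of $X$, and the policy knows neither.

Let $\cK=\{h\in\RR^d:\|h\|_1\le4\sqrt s\|h\|\}$, $\Sigma=\EE XX^\top$, $\Lambda_1=\EE[XX^\top\one(\Delta(X)\ge0)]$ and $\Lambda_0=\Sigma-\Lambda_1$.

\begin{Assumption}\label{as:basic}
(a) $\|X\|_{\max}\le D$. (b) $h^\top\Sigma h\ge\phi_0\|h\|^2$ for $h\in\cK$, where $\phi_0>0$. (c) $\|\inp hX\|_{\psi_2}\le K\|h\|$ for every $s$-sparse $h$.
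\end{Assumption}

\begin{Assumption}[Margin]\label{as:margin}
For some $\nu\in[0,1]$ and all $x>0$, $\PP(|\Delta(X)|\le x)\le C_0x^\nu$.
\end{Assumption}

\begin{Assumption}[Diversity, optional]\label{as:div}
$\nu>0$, and $h^\top\Lambda_ih\ge\lambda_0\|h\|^2$ for $h\in\cK$ and $i=0,1$, where $\lambda_0>0$.
\end{Assumption}

These follow from the corresponding assumptions of \citet{duan}, who work at a sparsity level of at least $9s$. Assumption~\ref{as:margin} is vacuous for $\nu=0$. Limits are taken as $T\to\infty$ with $D,\phi_0,K,C_0,\nu,\lambda_0,\sigma_\pm$ fixed. The instance, the targets, the weights and the budget may otherwise change with $T$.

\subsection{Greedy Decisions with a Priced Information Bonus}

The policy knows $D$ and $\sigma_\pm$. It has two fixed tuning constants,
\[
\delta\in(0,1/50)\quad\text{and}\quad\kappa\ge2D_1^2/\delta,\qquad\text{where }D_1=\max(1,D/\sigma_-).
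\]

\textit{Pilot stage}. Let $n=\lfloor\delta R/G\rfloor$, and let $T_1=2^{\bar m}n$ be the largest number of this form not exceeding $\delta T$. Divide the first $T_1$ rounds into blocks $\mathcal T_0,\dots,\mathcal T_{\bar m}$ ending at $n,2n,\dots,T_1$, and write $n_m=|\mathcal T_m|$. After block $m$, let $\wh\beta_i^{(m)}$ minimize $\|b\|_1$ subject to
\begin{equation}\label{eq:dantzig}
\Big\|\sum_{t\in\mathcal T_{m'}}\one(a_t=i)X_t\big(y_t-\inp b{X_t}\big)\Big\|_{\max}\le4D\sigma_+\sqrt{n_{m'}L}\quad\text{for all }m'\le m.
\end{equation}
It is set to zero if the constraints are infeasible. Put $\wh\Delta^{(m)}(x)=\inp{\wh\beta_1^{(m)}-\wh\beta_0^{(m)}}x$. Define $\wh g^{(m)}$ like $g$, with $\wh\Delta^{(m)}$ in place of $\Delta$, and truncate it at $G$. Actions in block $0$ are fair coin flips. In block $m+1$ we play $a_t=\one(\wh\Delta^{(m)}(X_t)\ge0)$.

We then freeze $\wh\beta=\wh\beta^{(\bar m)}$ and $\wh g=\wh g^{(\bar m)}$. Let $\wh\sigma_i^2$ be the projection onto $[\sigma_-^2,\sigma_+^2]$ of $\frac2n\sum_{t\le n}\one(a_t=i)(y_t-\inp{\wh\beta_i}{X_t})^2$. Write $\varphi(x,a)=x^{[a]}/\wh\sigma_a$, $\varphi_t=\varphi(X_t,a_t)$ and $\wh g_t=\wh g(X_t,a_t)$.

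\textit{Design stage}. Set
\[
A_\circ=\frac{2\kappa L}\delta,\quad\rho=\frac{\delta^2}{120\kappa L},\quad k=\frac L\delta,\quad
r=\frac{(1-6\delta)R}T,\quad\eta=\frac{\delta^2}{3GL},\quad B(S)=\frac\rho2\|S\|_L^2 .
\]
For each target we run the following recursion, with the index $j$ suppressed. Start from $S_{T_1}=0\in\RR^{2d}$, $Q_{T_1}=0$ and $A_{T_1}=A_\circ$, and for $t>T_1$ let
\begin{equation}\label{eq:rec}
\begin{gathered}
u_t=\big(1+\inp c{\nabla B(S_{t-1})}\big)e_l-\nabla B(S_{t-1}),\qquad z_t=\inp{u_t}{\varphi_t},\\
S_t=S_{t-1}+z_t(\varphi_t-\varphi_{t(l)}c),\qquad A_t=A_{t-1}+z_t\varphi_{t(l)},\qquad Q_t=Q_{t-1}+z_t^2 .
\end{gathered}
\end{equation}
For $t\ge T_1$, define
\[
V_t=A_\circ+Q_t+B(S_t),\qquad H_t=A_\circ+Q_t+\delta\max_{T_1\le t'\le t}B(S_{t'}).
\]
A soft minimum over the targets yields the \emph{information bonus} $b_t$:
\begin{equation}\label{eq:bonus}
\begin{gathered}
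M_t=\Big(\sum_j(w_jH_{t,j})^{-k}\Big)^{-1/k},\qquad q_{t,j}=\Big(\frac{M_{t-1}}{w_jH_{t-1,j}}\Big)^{k+1},\\
b_t(x,a)=\sum_jq_{t,j}w_j\inp{u_{t,j}}{\varphi(x,a)}^2 .
\end{gathered}
\end{equation}

\begin{algorithm}[h]
\caption{Priced exploration}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: horizon $T$; budget $R$; targets $(c_j,w_j)_{j\le J}$; constants $\delta,\kappa$.
\STATE Run the pilot stage, and set the price $\mu_{T_1+1}=\eta$.
\FOR{$t=T_1+1,\dots,T$}
\STATE Compute $u_{t,j}$ and $b_t$ from \eqref{eq:rec} and \eqref{eq:bonus}, and observe $X_t$;
\STATE Play the smallest $a_t$ that maximizes $b_t(X_t,a)-\mu_t\wh g(X_t,a)$;
\STATE Update \eqref{eq:rec} for every target, and set $\mu_{t+1}=\mu_t\{1+\eta(\wh g_t-r)\}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\inp c{u_t}=1$, the vector $u_t$ is a candidate for the inner minimum in \eqref{eq:frontier}. The policy leaves the greedy arm only when the information gained in this direction is worth the gap at the current price. The same $u_t$ also supplies the debiasing weight $z_t$, so no information matrix is ever estimated or inverted. The pilot solves $O(\log T)$ linear programs, and each later round costs $O(Jd)$ operations.

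\subsection{Regret Performance}

The guarantees involve a budget floor $R_0$ and an effective pilot size $n_*$:
\begin{align*}
\text{general case:}&\quad R_0=GsL^2+(GsL^2)^{\frac{1+\nu}{3+\nu}}T^{\frac2{3+\nu}},&n_*&=R/G;\\
\text{diverse case:}&\quad R_0=GsL^2+\textstyle\sum_{t\le T}(sL^2/t)^{\frac{1+\nu}2},&n_*&=T.
\end{align*}
The second line may be used whenever Assumption~\ref{as:div} holds. The algorithm is the same in both cases.

\begin{Theorem}\label{thm:regret}
Suppose Assumptions \ref{as:basic} and \ref{as:margin} hold. There is a constant $C_*\ge1$, depending only on $\delta$ and the fixed model constants, such that if $R\ge C_*R_0$, then Algorithm~\ref{alg} has $R_T\le R$ for all large $T$.
\end{Theorem}

Apart from the start-up cost $GsL^2$, the two values of $R_0$ are at most of the order of the best regret bounds in Theorems 2 and 6 of \citet{duan}. We do not claim that $R_0$ is the smallest attainable regret, and we leave the frontier below it open.

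\section{Inference by Debiasing and the Exact Tradeoff}

For each target, let $\tau$ be the first time in $[T_1,T]$ at which $V_t$ is largest. Define
\begin{equation}\label{eq:est}
\wh\theta=\inp c{\wh\beta}+\frac1{A_\tau}\sum_{T_1<t\le\tau}\frac{z_t}{\wh\sigma_{a_t}}\big(y_t-\inp{\wh\beta_{a_t}}{X_t}\big),\qquad\wh v=\frac{V_\tau}{A_\tau^2}.
\end{equation}
Lemma~\ref{lem:rec} shows that $A_\tau>0$. To compare procedures on one instance, we must exclude those that simply guess the answer. As in classical efficiency theory, we ask for validity near $\beta$.

\begin{Definition}
A policy with estimators $(\wh\theta_j,\wh v_j)_{j\le J}$ is \emph{regular} at $\beta$ if, for every $x>0$ and every sequence $\varrho=o(L^{-1/2})$,
\[
\limsup_{T\to\infty}\ \max_j\sup_{\|\omega\|_1\le\varrho}\PP_{\beta+\omega}\Big(|\wh\theta_j-\inp{c_j}{\beta+\omega}|>x\sqrt{\wh v_j}\Big)\le2\{1-\Phi(x)\}.
\]
\end{Definition}

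Regularity says that the usual normal intervals keep their level under small departures from exact sparsity. The radius is the one tolerated by the capped-$\ell_1$ sparsity condition of \citet{zhang} for the offline debiased Lasso.

\begin{Theorem}\label{thm:clt}
Suppose the conditions of Theorem~\ref{thm:regret} hold and $sL=o(\sqrt{n_*})$. Then Algorithm~\ref{alg} with \eqref{eq:est} is regular at $\beta$. Moreover, for each target and an independent $\zeta\sim N(0,1)$,
\[
\frac{\wh\theta-\theta}{\sqrt{\wh v}}+\zeta\sqrt{1-Q_\tau/V_\tau}\ \stackrel{\rm d.}\longrightarrow\ N(0,1).
\]
\end{Theorem}

The interval based on $\wh\theta$ can be conservative, and the term in $\zeta$ makes its level exact. Corollary~\ref{cor:wald} below gives a normal limit without this randomization. The next two theorems are our main results.

\begin{Theorem}[Attaining the frontier]\label{thm:upper}
Under the conditions of Theorem~\ref{thm:clt},
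\[
\PP_\beta\Big(\max_j\frac{\wh v_j}{w_j}\le\frac1{(1-22\delta)N_\kappa(R)}\Big)\to1 .
\]
\end{Theorem}

\begin{Theorem}[Lower bound]\label{thm:lower}
Let the noise be Gaussian. Consider any procedure that is regular at $\beta$, has regret at most $R$ at $\beta$, and satisfies $\PP_\beta(\max_j\wh v_j/w_j\le v_T)\to1$ for deterministic $v_T>0$. Then
\[
\lim_{\kappa\to\infty}\liminf_{T\to\infty}\ v_TN_\kappa(R)\ge1 .
\]
\end{Theorem}

The procedure in Theorem~\ref{thm:lower} may be fully adaptive. It may also be tailored to $\beta$, to the noise variances and to the law of $X$. Since $N_\kappa$ is nondecreasing in $\kappa$, taking $\delta$ small and $\kappa$ large in Theorems \ref{thm:regret}--\ref{thm:lower} gives the following.

\begin{Corollary}[Instance optimality]\label{cor:opt}
Suppose Assumptions \ref{as:basic} and \ref{as:margin} hold, $R/R_0\to\infty$ and $sL=o(\sqrt{n_*})$. For every procedure as in Theorem~\ref{thm:lower} and every $\epsilon>0$, there are constants $\delta,\kappa$ with the following property. Algorithm~\ref{alg} with \eqref{eq:est} is regular, has regret at most $R$ for large $T$, and satisfies $\max_j\wh v_j/w_j\le(1+\epsilon)v_T$ with probability tending to one.
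\end{Corollary}

This comparison is among regular procedures. We do not determine the frontier for procedures valid only at exactly sparse parameters, except when the minimizing directions in \eqref{eq:frontier} are themselves sparse, as in Section~\ref{sec:example}.

\begin{Corollary}\label{cor:wald}
Assume the conditions of Theorem~\ref{thm:clt}. Suppose that for target $j$ there is a deterministic $u$ with $\inp{c_j}u=1$ such that
\[
w_jL\|u\|_1^2=o(N_\kappa(R))\quad\text{and}\quad\sup_{\pi\in\Pi(R)}w_ju^\top\cJ(\pi)u=O(N_\kappa(R)).
\]
Then, for this target, $A_\tau(\wh\theta-\theta)/\sqrt{Q_\tau}\stackrel{\rm d.}\longrightarrow N(0,1)$, and $Q_\tau/A_\tau^2\le\wh v$. The hypothesis holds with $u=e_{l_j}$ whenever $N_\kappa(R)\gtrsim w_jT$.
\end{Corollary}

We now compare the frontier with IPW. Let $\Omega=\Sigma^{-1}$ exist. For exploration probabilities $\varepsilon_t=c_\varepsilon t^{-\gamma}$, Theorem 3 of \citet{duan} gives the estimator of $\beta_{i(l)}$ the asymptotic variance
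\[
v^{\sf IPW}=\frac{\sigma_i^2}{T^{1-\gamma}}\Big\{\frac{2(\Omega\Lambda_{1-i}\Omega)_{(ll)}}{c_\varepsilon(1+\gamma)}+T^{-\gamma}(\Omega\Lambda_i\Omega)_{(ll)}\Big\}.
\]

\begin{Proposition}\label{prop:ipw}
Fix $\gamma\in(0,1)$ and $c_\varepsilon\in(0,1]$, and let the targets be coordinates of $\beta$. Put $R_\varepsilon=c_\varepsilon T^{1-\gamma}\EE|\Delta(X)|/\{2(1-\gamma)\}$. The $\varepsilon$-greedy policy has regret at least $(1-o(1))R_\varepsilon$, whereas
\[
\frac1{N_\kappa\big((1-\gamma^2)R_\varepsilon\big)}\le(1+o(1))\max_j\frac{v_j^{\sf IPW}}{w_j}.
\]
\end{Proposition}

At the budget $R\asymp GT^{1-\gamma}$ appearing in their regret bound, our sparsity condition reads $sL=o(T^{(1-\gamma)/2})$. Theirs includes $\nu>0$ and $s_\Omega s\log d=o(T^{\nu(1-\gamma)/2})$, where $s_\Omega$ is the row sparsity of $\Omega$.

\section{Simultaneous $\sqrt T$-Consistent Inference and Small Regret}

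Under diversity, the design that always plays the better arm is already informative. It has zero regret, and its information matrix has diagonal blocks $T\Lambda_i/\sigma_i^2$. Inserting this design into \eqref{eq:frontier} and applying Theorems \ref{thm:regret}--\ref{thm:upper} and Corollary~\ref{cor:wald} yields the next result.

\begin{Corollary}\label{cor:div}
Suppose Assumptions \ref{as:basic}--\ref{as:div} hold, $\lambda_{\min}(\Lambda_i)\ge\lambda_0$ for $i=0,1$, and $s=o(\sqrt T/L)$. Take $R=C_*R_0$ and any list of coordinates $\beta_{i(l)}$ with unit weights. Then
\[
R_T\lesssim GsL^2+\begin{cases}sL^2\log T,&\nu=1,\\(sL^2)^{(1+\nu)/2}T^{(1-\nu)/2},&\nu<1.\end{cases}
\]
For each target, $A_\tau(\wh\theta-\theta)/\sqrt{Q_\tau}\stackrel{\rm d.}\longrightarrow N(0,1)$. With probability tending to one, every variance estimate is at most $\max\sigma_i^2(\Lambda_i^{-1})_{(ll)}/\{(1-22\delta)T\}$, where the maximum is over the list.
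\end{Corollary}

For one coordinate, this is the variance in Theorem 7 of \citet{duan} up to the factor $(1-22\delta)^{-1}$. That theorem requires $s=o(T^{\nu/(2+\nu)}/\log d)$ and sparse rows of $\Lambda_i^{-1}$. Here $\Lambda_i^{-1}$ may be dense, and the sparsity condition is that of the offline debiased Lasso for every $\nu>0$. For several coordinates, our bound concerns the largest variance in the list.

\section{An Instance with Three Different Tradeoffs}\label{sec:example}

Let $U$ be uniform on $[-1,1]$, and let $Z_2,\dots,Z_d$ be independent fair signs, independent of $U$. Take standard Gaussian noise, $\beta_1=e_1$, $\beta_0=0$, and
\[
X=\big(U,\ Z_2,\ Z_3\one(U<0),\ Z_4\one(U<-\tfrac12),\ Z_5,\dots,Z_d\big).
\]
Assumptions \ref{as:basic} and \ref{as:margin} hold with $s=G=\nu=1$. Diversity fails because $X_{(3)}=0$ whenever arm 1 is optimal. Let $L\sqrt T\ll R\ll T$, and consider the single target $\beta_{1(l)}$ for $l\in\{2,3,4\}$.

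Choosing $u=c$ in \eqref{eq:frontier} gives $I_\kappa(\pi;c)\le T\EE[\pi(1|X)X_{(l)}^2]+\kappa L$. Equality holds when $\pi$ depends only on $U$, because $\cJ(\pi)$ is then diagonal. Playing arm 1 costs $(-U)_+$, and $X_{(l)}^2\in\{0,1\}$ is a function of $U$. An optimal design therefore plays arm 1 when $U\ge0$, and also when $X_{(l)}^2=1$ and $U>-x$, where $x$ exhausts the budget. For $l=2,3$ this means $Tx^2/4=R$. For $l=4$ it means $T(x^2-\frac14)/4=R$. We obtain the following table, whose last two columns hold up to factors $1+o(1)$.

\begin{center}
\begin{tabular}{cccc}
\toprule
Target&$N_\kappa(R)-\kappa L$&Optimal variance&IPW variance at regret $R$\\
\midrule
$\beta_{1(2)}$&$T/2+\sqrt{RT}$&$2/T$&$\ge1/(4R)$\\
$\beta_{1(3)}$&$\sqrt{RT}$&$1/\sqrt{RT}$&$\ge1/R$\\
$\beta_{1(4)}$&$\frac T4\big(\sqrt{1+16R/T}-1\big)$&$1/(2R)$&$\ge2/R$\\
\bottomrule
\end{tabular}
\end{center}

The last column uses $v^{\sf IPW}\ge(\Omega\Lambda_0\Omega)_{(ll)}/(2R_\varepsilon)$, where the three diagonal entries are $\frac12$, $2$ and $4$. Corollary~\ref{cor:wald} applies to each target with $u=c$. The proof of Theorem~\ref{thm:lower} can also use $u=c$, so exactly sparse alternatives suffice here. At regret $\widetilde O(\sqrt T)$, the three optimal interval widths are $T^{-1/2}$, $T^{-3/8}$ and $T^{-1/4}$ up to logarithms. IPW gives $T^{-1/4}$ for all three.

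\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Technical Lemmas}

In the lemmas, Assumptions \ref{as:basic} and \ref{as:margin} hold, $R\ge C_*R_0$, and $C_*$ and $T$ are large. In particular, $n\ge\delta R/(2G)\ge\delta C_*sL^2/2$ and $2\le L\le\sqrt T$. The symbols $\PP_X$ and $\EE_X$ refer to a fresh covariate with the data held fixed. A sum over $t$ without limits runs over $T_1<t\le T$.

\begin{Lemma}\label{lem:pilot}
Let the rewards be generated by $\beta+\omega$, with $\|\omega\|_1\le\varrho=o(1)$, and let $\Delta$ still be defined by $\beta$. Put $n_m^*=n$ in the general case and $n_m^*=n_m$ in the diverse case. With probability at least $1-e^{-3L}$, for all $m\le\bar m$,
\begin{gather}
\|\wh\beta^{(m)}-\beta-\omega\|_1\le C\big(s\sqrt{L/n_m^*}+\varrho\big),\label{eq:l1}\\
\PP_X\big(|\wh\Delta^{(m)}(X)-\Delta(X)|>\epsilon_m\big)\le e^{-3L},\qquad\epsilon_m=C\big(L\sqrt{s/n_m^*}+\varrho\big).\label{eq:pred}
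\end{gather}
The constant $C$ depends only on the fixed model constants.
\end{Lemma}

\begin{Lemma}\label{lem:gap}
Let $\varrho=0$ and $E_m=C_0\delta^{-\nu}\epsilon_m^{1+\nu}+Ge^{-3L}$. Whenever \eqref{eq:pred} holds,
\[
\EE_X\max_a\big\{|\wh g^{(m)}(X,a)-g(X,a)|-\delta g(X,a)\big\}\le E_m .
\]
If $m(t)$ is the last block completed before round $t$, then $\sum_{n<t\le T}E_{m(t)}\le\delta R$ and $TE_{\bar m}\le\delta R$.
\end{Lemma}

The remaining three lemmas hold on every sample path.

\begin{Lemma}\label{lem:rec}
For each target, $A_t\ge(1-\delta)V_t$ for $t\ge T_1$, and $H_T\le(1+\delta)V_\tau$. For $t>T_1$, $\|x\|_{\max}\le D$ and both arms $a$,
\[
\kappa L\|u_t\|_1^2\le\delta H_{t-1},\qquad\inp{u_t}{\varphi(x,a)}^2\le\frac{\delta^2H_{t-1}}{2L}.
\]
Moreover, the vector $f=A_\tau c-\sum_{T_1<t\le\tau}z_t\varphi_t$ satisfies $\|f\|_{\max}\le(16/\delta)\sqrt{\kappa LV_\tau}$.
\end{Lemma}

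\begin{Lemma}\label{lem:soft}
For $t>T_1$, we have $\sum_jq_{t,j}\ge1-\delta$ and $\sum_jq_{t,j}w_jH_{t-1,j}=M_{t-1}$. Also,
\[
0\le b_t(X_t,a)\le\frac{\delta^2M_{t-1}}{2L},\qquad M_t-M_{t-1}\ge(1-\delta)b_t(X_t,a_t).
\]
\end{Lemma}

\begin{Lemma}\label{lem:price}
(a) $\sum_t\wh g_t\le(1-4\delta)R$. (b) Suppose real numbers $W_t$ satisfy $\sum_{t\in\mathcal I}\{W_t-(1-\delta)r\}\le\delta/\eta$ for every interval $\mathcal I\subset(T_1,T]$. Then $\sum_t\mu_tW_t\le\sum_t\mu_t\wh g_t+1$.
\end{Lemma}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:regret}}
\begin{proof}
For $t>n$, the event that \eqref{eq:pred} holds for $m(t)$ belongs to $\cF_{t-1}$ and has probability at least $1-e^{-3L}$. On this event, Lemma~\ref{lem:gap} gives
\[
(1-\delta)\EE[g(X_t,a_t)|\cF_{t-1}]\le\EE[\wh g^{(m(t))}(X_t,a_t)|\cF_{t-1}]+E_{m(t)}.
\]
The estimated gap of the chosen arm is zero for $n<t\le T_1$. We also have $nG\le\delta R$ and $GTe^{-3L}\le G\le\delta R$. Lemmas \ref{lem:gap} and \ref{lem:price}(a) now give
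\[
R_T\le nG+GTe^{-3L}+\frac{(1-4\delta)R+\delta R}{1-\delta}\le2\delta R+(1-2\delta)R=R.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}
\begin{proof}
It suffices to treat an arbitrary sequence of targets and of perturbations with $\|\omega\|_1\le\varrho=o(L^{-1/2})$. Put $h=\wh\beta-\beta-\omega$.

\emph{Step 1: the bias.} Since $n_{\bar m}^*\ge\delta n_*/4$, \eqref{eq:l1} gives $\sqrt L\|h\|_1=o_p(1)$. Substituting the model into \eqref{eq:est} yields
\begin{equation}\label{eq:decomp}
\frac{\wh\theta-\inp c{\beta+\omega}}{\sqrt{\wh v}}=\underbrace{\sum_{T_1<t\le\tau}\frac{z_t\xi_{t,a_t}}{\wh\sigma_{a_t}\sqrt{V_\tau}}}_{=:\,\Xi}+\frac{\inp fh}{\sqrt{V_\tau}}.
\end{equation}
By Lemma~\ref{lem:rec}, the last term is at most $(16/\delta)\sqrt{\kappa L}\|h\|_1=o_p(1)$ in absolute value.

\emph{Step 2: the noise variances.} Each residual used in $\wh\sigma_i^2$ differs from $\xi_{t,i}$ by at most $D\|h\|_1=o_p(1)$. Since $n\to\infty$, Chebyshev's inequality gives $\frac2n\sum_{t\le n}\one(a_t=i)\xi_{t,i}^2=\sigma_i^2+o_p(1)$. Hence $\wh\sigma_i/\sigma_i\to1$ in probability.

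\emph{Step 3: the normal approximation.} Condition on $\cF_{T_1}$ and all covariates. The design stage uses no further rewards, so all $a_t$, all $z_t$ and $\tau$ are now fixed. Thus $\Xi$ is a sum of independent centered variables, with conditional variance $\chi^2=(1+o_p(1))Q_\tau/V_\tau$.

Lemma~\ref{lem:rec} gives $z_t^2\le V_\tau/L$, so the absolute third moments of the summands add up to $O(\chi^2/\sqrt L)$. By the Berry--Esseen theorem, the Kolmogorov distance between $\Xi/\chi$ and $N(0,1)$ is at most a constant times this sum divided by $\chi^3$. It is therefore $O(1/(\chi\sqrt L))$.

Use this bound when $\chi>L^{-1/4}$, and Chebyshev's inequality otherwise. In both cases, the conditional law of $\Xi$ is within $o_p(1)$ of $N(0,Q_\tau/V_\tau)$ in L\'evy distance. Since $Q_\tau\le V_\tau$, both claims follow from \eqref{eq:decomp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
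\begin{proof}
Choose $\pi\in\Pi(R)$ with $N:=\min_jw_jI_\kappa(\pi;c_j)\ge(1-\delta)N_\kappa(R)$. The constraint $\inp{c_j}u=1$ forces $\|u\|_1\ge1$, so $N\ge\kappa L\ge1/\delta$. Condition on a pilot for which \eqref{eq:pred} holds and $\wh\sigma_i^{-2}\ge(1-\delta)\sigma_i^{-2}$ for both arms. By Lemma~\ref{lem:pilot} and Step 2 above, such pilots have probability tending to one. Define
\[
Y_t=(1-10\delta)\sum_a\pi(a|X_t)b_t(X_t,a),\qquad W_t=(1-10\delta)\sum_a\pi(a|X_t)\wh g(X_t,a).
\]
The maximal score in Algorithm~\ref{alg} is nonnegative, because one arm has zero estimated gap. It is also at least the $\pi$-average of the scores. Therefore
\begin{equation}\label{eq:best}
b_t(X_t,a_t)-\mu_t\wh g_t\ge Y_t-\mu_tW_t .
\end{equation}

\emph{Step 1: removing the prices.} The $W_t$ are i.i.d.\ and lie in $[0,G]$. Lemma~\ref{lem:gap} gives $T\EE W_t\le(1-10\delta)(1+2\delta)R\le(1-8\delta)R$, so $(1+\delta)\EE W_t\le(1-\delta)r$. As $e^y\le1+(1+\delta)y$ on $[0,\delta]$,
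\[
\EE\exp\big[(\delta/G)\{W_t-(1-\delta)r\}\big]\le1 .
\]
By Markov's inequality, the hypothesis of Lemma~\ref{lem:price}(b) fails on a given interval with probability at most $e^{-\delta^2/(G\eta)}=e^{-3L}$. There are at most $T^2$ intervals. Summing \eqref{eq:best} and applying Lemmas \ref{lem:soft} and \ref{lem:price}(b), we get, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:MY}
M_T\ge(1-\delta)\sum_tb_t(X_t,a_t)\ge(1-\delta)\Big(\sum_tY_t-1\Big).
\end{equation}

\emph{Step 2: the information gained in one round.} Each $u_{t,j}$ is $\cF_{t-1}$-measurable and feasible in \eqref{eq:frontier}. By Lemma~\ref{lem:rec},
\[
w_ju_{t,j}^\top\cJ(\pi)u_{t,j}\ge N-w_j\kappa L\|u_{t,j}\|_1^2\ge N-\delta w_jH_{t-1,j}.
\]
Multiply by $q_{t,j}$, sum over $j$, and use Lemma~\ref{lem:soft} and the bound on $\wh\sigma_i$. This gives
\[
T\,\EE[Y_t|\cF_{t-1}]\ge(1-11\delta)\{(1-\delta)N-\delta M_{t-1}\}.
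\]
The right side is at least $(1-13\delta)N$ when $M_{t-1}\le N$.

\emph{Step 3: concentration.} Put $Y_t'=Y_t\one(M_{t-1}\le N)$ and $x=2L/(\delta N)$. Lemma~\ref{lem:soft} gives $0\le xY_t'\le\delta$. As $e^{-y}\le1-(1-\delta)y$ on $[0,\delta]$, iterated conditioning yields
\[
\EE\exp\Big[x\sum_t\big\{(1-\delta)\EE[Y_t'|\cF_{t-1}]-Y_t'\big\}\Big]\le1 .
\]
Hence $\sum_tY_t'\ge(1-\delta)\sum_t\EE[Y_t'|\cF_{t-1}]-\delta N$ with probability at least $1-e^{-2L}$.

Suppose that this inequality and \eqref{eq:MY} hold. If $M_T\le N$, then $Y_t'=Y_t$ for all $t$, because $M_t$ is nondecreasing. Since $T-T_1\ge(1-\delta)T$, Step 2 then gives $\sum_tY_t\ge(1-16\delta)N$. With \eqref{eq:MY} and $N\ge1/\delta$, we obtain $M_T\ge(1-18\delta)N$. This bound is trivial if $M_T>N$. Finally, Lemma~\ref{lem:rec} and $w_jH_{T,j}\ge M_T$ give, for every $j$,
\begin{equation}\label{eq:Vlow}
\frac{w_j}{\wh v_j}\ge(1-\delta)^2w_jV_{\tau_j,j}\ge(1-3\delta)M_T\ge(1-22\delta)N_\kappa(R).
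\end{equation}
This proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
The outer limit exists by monotonicity. If it is below one, there are $\epsilon>0$, a subsequence of horizons, and $\kappa=\kappa_T\to\infty$ along which $v_TN_\kappa(R)\le1-\epsilon$. We work along this subsequence.

\emph{Step 1: choosing an alternative.} Define the average design of the procedure by
\begin{equation}\label{eq:avg}
\bar\pi(a|x)=\frac1T\sum_{t=1}^T\PP_\beta(a_t=a\,|\,X_t=x).
\end{equation}
Its cost is the regret of the procedure, so $\bar\pi\in\Pi(R)$. Hence there are $j$ and $u$ with $\inp{c_j}u=1$ and
\[
w_jv_T\{u^\top\cJ(\bar\pi)u+\kappa L\|u\|_1^2\}\le1-\epsilon .
\]
Fix $y>2x>0$ and set $\omega=y\sqrt{w_jv_T}\,u$. Then $\|\omega\|_1\le y/\sqrt{\kappa L}=o(L^{-1/2})$. The covariate law and the policy are the same under both parameters, so the chain rule gives
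\[
{\rm KL}(\PP_\beta\|\PP_{\beta+\omega})=\sum_{t=1}^T\EE_\beta\frac{\inp{\omega}{X_t^{[a_t]}}^2}{2\sigma_{a_t}^2}=\frac12\omega^\top\cJ(\bar\pi)\omega\le\frac{(1-\epsilon)y^2}2 .
\]

\emph{Step 2: separating the two laws.} Let $\mathcal A=\{\wh v_j\le w_jv_T,\ |\wh\theta_j-\inp{c_j}\beta|\le x\sqrt{w_jv_T}\}$. Regularity gives $\PP_\beta(\mathcal A)\ge2\Phi(x)-1-o(1)$. On $\mathcal A$,
\[
|\wh\theta_j-\inp{c_j}{\beta+\omega}|\ge(y-x)\sqrt{w_jv_T}>(y-2x)\sqrt{\wh v_j}.
\]
Regularity therefore also gives $\PP_{\beta+\omega}(\mathcal A)\le e^{-(y-2x)^2/2}+o(1)$. By data processing, the divergence is at least $\PP_\beta(\mathcal A)\log\{1/\PP_{\beta+\omega}(\mathcal A)\}-\log2$. Letting $T\to\infty$,
\[
(1-\epsilon)y^2/2\ge\{2\Phi(x)-1\}(y-2x)^2/2-\log2 .
\]
Divide by $y^2$, let $y\to\infty$, and then let $x\to\infty$. This gives $1-\epsilon\ge1$, a contradiction.
\end{proof}

\subsection{Proof of Corollary \ref{cor:wald}}
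\begin{proof}
Lemma~\ref{lem:rec} and the Cauchy--Schwarz inequality give
\[
(1-\delta)V_\tau\le A_\tau=\sum_{T_1<t\le\tau}z_t\inp u{\varphi_t}+\inp fu\le\Big(Q_\tau\sum_t\inp u{\varphi_t}^2\Big)^{1/2}+\frac{16}\delta\sqrt{\kappa LV_\tau}\,\|u\|_1 .
\]
By Theorem~\ref{thm:regret}, the average design \eqref{eq:avg} of Algorithm~\ref{alg} lies in $\Pi(R)$. Hence $\EE\sum_t\inp u{\varphi_t}^2\le(\sigma_+/\sigma_-)^2u^\top\cJ(\bar\pi)u=O(N_\kappa(R)/w_j)$. By \eqref{eq:Vlow}, the right side of the display is $O_p(1)\sqrt{Q_\tau V_\tau}+o_p(1)V_\tau$. Thus $V_\tau/Q_\tau=O_p(1)$. Multiplying \eqref{eq:decomp} by $\sqrt{V_\tau/Q_\tau}$ and applying the Berry--Esseen bound proves the limit. For $u=e_{l_j}$, we have $u^\top\cJ(\pi)u\le D_1^2T$ and $L\|u\|_1^2=o(T)$, which proves the last claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ipw}}
\begin{proof}
The $\varepsilon$-greedy policy plays each arm with conditional probability at least $\varepsilon_t/2$. Its regret is therefore at least $\sum_{t\le T}\varepsilon_t\EE|\Delta(X)|/2=(1-o(1))R_\varepsilon$.

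Let $\pi$ play the worse arm with probability $p=c_\varepsilon(1+\gamma)T^{-\gamma}/2$, counting arm 1 as the better one at ties. Its cost is $Tp\,\EE|\Delta(X)|=(1-\gamma^2)R_\varepsilon$. Consider the target $\beta_{i(l)}$ and any feasible $u=(u_0,u_1)$ in \eqref{eq:frontier}. Then $1=\EE[\inp{\Omega e_l}X\inp{u_i}X]$, and the Cauchy--Schwarz inequality gives
\[
1\le\EE\Big[\frac{\inp{\Omega e_l}X^2}{\pi(i|X)}\Big]\,\EE\big[\pi(i|X)\inp{u_i}X^2\big].
\]
Consequently,
\[
\frac1{I_\kappa(\pi;c)}\le\frac{\sigma_i^2}T\Big\{\frac{(\Omega\Lambda_{1-i}\Omega)_{(ll)}}p+\frac{(\Omega\Lambda_i\Omega)_{(ll)}}{1-p}\Big\}\le\frac{v^{\sf IPW}}{1-p}.\qedhere
\]
\end{proof}

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:pilot}}
\begin{proof}
\emph{Step 1: tails on the cone.} Sort the entries of $h\in\cK$ by absolute value and cut them into groups of $s$. The Euclidean norms of the groups add up to at most $\|h\|+\|h\|_1/\sqrt s\le5\|h\|$. Thus
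\begin{equation}\label{eq:tail}
\|\inp hX\|_{\psi_2}\le5K\|h\|\qquad\text{for }h\in\cK .
\end{equation}

\emph{Step 2: restricted eigenvalues.} Given the earlier blocks, the pairs $(X_t,a_t)$ in block $m$ are i.i.d. Suppose that their law satisfies $\EE[\one(a_t=i)\inp h{X_t}^2]\ge\lambda\|h\|^2$ on $\cK$, for a constant $\lambda>0$. We claim that, with conditional probability at least $1-e^{-5L}$,
\begin{equation}\label{eq:re}
\sum_{t\in\mathcal T_m}\one(a_t=i)\inp h{X_t}^2\ge\lambda n_m\|h\|^2/2\qquad\text{for all }h\in\cK .
\end{equation}
We truncate, in the spirit of \citet{mendelson}. By \eqref{eq:tail}, there is a constant $C_1$ such that replacing $\inp hX^2$ by $\min(\inp hX^2,C_1^2)$ lowers the expectation by at most $\lambda/4$ for all unit $h\in\cK$. The truncated square is $2C_1$-Lipschitz and vanishes at zero.

By symmetrization and contraction \citep[Chapter 11]{blm}, the expected largest deviation of the truncated sample mean is at most a constant times
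\[
\frac{C_1\sqrt s}{n_m}\,\EE\Big\|\sum_{t\in\mathcal T_m}\iota_t\one(a_t=i)X_t\Big\|_{\max}\le C_1D\sqrt{2sL/n_m},
\]
where the $\iota_t$ are independent fair signs. By the bounded differences inequality, the largest deviation exceeds its mean by more than $C_1^2\sqrt{5L/(2n_m)}$ with probability at most $e^{-5L}$. Since $n_m\ge\delta C_*sL^2/2$, the two terms add up to at most $\lambda/4$ for large $C_*$. This proves \eqref{eq:re}.

\emph{Step 3: the estimation error.} Each coordinate of $\sum_{t\in\mathcal T_m}\one(a_t=i)X_t\xi_{t,i}$ is sub-Gaussian with variance proxy $n_mD^2\sigma_+^2$. Hence $\beta_i+\omega_i$ satisfies all the constraints \eqref{eq:dantzig}, for both arms, outside an event of probability $4dTe^{-8L}$.

Let $h=\wh\beta_i^{(m)}-\beta_i-\omega_i$, and let $\mathcal S$ be the support of $\beta_i$. Minimality of $\|\wh\beta_i^{(m)}\|_1$ gives $\|h\|_1\le2\|h_{\mathcal S}\|_1+2\varrho$. So either $\|h\|_1\le4\varrho$, or $\|h\|_1\le4\|h_{\mathcal S}\|_1$ and $h\in\cK$. In the second case, any block $m'\le m$ that satisfies \eqref{eq:re} gives
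\[
\lambda n_{m'}\|h\|^2/2\le8D\sigma_+\sqrt{n_{m'}L}\,\|h\|_1\le32D\sigma_+\sqrt{sn_{m'}L}\,\|h\| .
\]
Hence $\|h\|\lesssim\sqrt{sL/n_{m'}}$ and $\|h\|_1\lesssim s\sqrt{L/n_{m'}}$. Bound $\inp hX$ by $4D\varrho$ in the first case and by \eqref{eq:tail} in the second, and note that $|\inp{\omega_i}X|\le D\varrho$. This yields \eqref{eq:l1} and \eqref{eq:pred} with $n_{m'}$ in place of $n_m^*$.

\emph{Step 4: the blocks that qualify.} Step 2 applies to block $0$ with $\lambda=\phi_0/2$, which settles the general case. In the diverse case, suppose that \eqref{eq:pred} holds for $m$. The rule used in block $m+1$ then differs from $\one(\Delta(X)\ge0)$ with probability at most $p_m=C_0\epsilon_m^\nu+e^{-3L}$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, in that block
\[
\EE[\one(a_t=i)\inp h{X_t}^2]\ge\big(\lambda_0-C_2K^2\sqrt{p_m}\big)\|h\|^2\qquad\text{for }h\in\cK,
\]
with an absolute constant $C_2$. Since $\nu>0$ and $\epsilon_m\le C\sqrt{2/(\delta C_*)}+o(1)$, the bracket is at least $\lambda_0/2$ for large $C_*$ and $T$. Steps 2 and 3 thus apply to block $m+1$, and the induction continues with the same constants. The total failure probability is at most $4dTe^{-8L}+2Te^{-5L}\le e^{-3L}$.
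\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}
\begin{proof}
We always have $|\wh g^{(m)}-g|\le\min(G,|\wh\Delta^{(m)}-\Delta|)$. Suppose that $|\wh\Delta^{(m)}-\Delta|\le\epsilon_m$ and $|\Delta|>\epsilon_m/\delta$. Then both gaps vanish for the better arm, and $|\wh g^{(m)}-g|\le\delta g$ for the other. Hence the maximum in the lemma is at most
\[
\epsilon_m\one(|\Delta|\le\epsilon_m/\delta)+G\,\one(|\wh\Delta^{(m)}-\Delta|>\epsilon_m).
\]
Its mean is at most $E_m$ by Assumption~\ref{as:margin} and \eqref{eq:pred}.

In the rest of the proof, implied constants may depend on $\delta$ but not on $C_*$. In the general case,
\[
\sum_{n<t\le T}\epsilon_{m(t)}^{1+\nu}\lesssim T(GsL^2/R)^{(1+\nu)/2}\le C_*^{-(3+\nu)/2}R .
\]
In the diverse case, $n_{m(t)}\ge\delta t/4$, so the same sum is $\lesssim R_0\le R/C_*$. Also, $GTe^{-3L}\le R/C_*$. For large $C_*$ we obtain $\sum_{n<t\le T}E_{m(t)}\le\delta R/2$. At least $T/2$ of these terms equal $E_{\bar m}$, so $TE_{\bar m}\le\delta R$.
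\end{proof}

\subsection{Proof of Lemma \ref{lem:rec}}
\begin{proof}
For $p\ge2$, the second derivative of $\frac12\|S\|_p^2$ in a direction $x$ is at most
\[
(p-1)\|S\|_p^{2-p}\sum_i|S_{(i)}|^{p-2}x_{(i)}^2\le(p-1)\|x\|_p^2,
\]
by H\"older's inequality. Take $p=L$ and note that $(2d)^{1/L}\le e$. This bound, and H\"older's inequality applied to the gradient, give
\[
B(S+x)\le B(S)+\inp{\nabla B(S)}x+\tfrac12e^2\rho L\|x\|_{\max}^2,\qquad\|\nabla B(S)\|_1\le e\rho\|S\|_L .
\]
We have $\|S_t-S_{t-1}\|_{\max}\le2D_1|z_t|$ and $2e^2\rho LD_1^2\le\delta$. The definition of $u_t$ gives $\varphi_{t(l)}=z_t+\inp{\nabla B(S_{t-1})}{\varphi_t-\varphi_{t(l)}c}$. Therefore
\[
A_t-A_{t-1}=z_t^2+\inp{\nabla B(S_{t-1})}{S_t-S_{t-1}}\ge(1-\delta)z_t^2+B(S_t)-B(S_{t-1}).
\]
Summing proves $A_t\ge(1-\delta)V_t$. Both $A_\circ+Q_T$ and $\max_tB(S_t)$ are at most $V_\tau$, so $H_T\le(1+\delta)V_\tau$.

Next, $\|u_t\|_1\le1+2\|\nabla B(S_{t-1})\|_1$, so $\|u_t\|_1^2\le2+16e^2\rho B(S_{t-1})$. As $16e^2<120$,
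\[
\kappa L\|u_t\|_1^2\le\delta A_\circ+\delta^2B(S_{t-1})\le\delta H_{t-1}.
\]
The bound on $\inp{u_t}{\varphi(x,a)}^2\le D_1^2\|u_t\|_1^2$ follows from $\kappa\ge2D_1^2/\delta$.

Finally, \eqref{eq:rec} shows that $f=A_\circ c-S_\tau$. Since $A_\circ$ and $B(S_\tau)$ are at most $V_\tau$,
\[
\|f\|_{\max}\le\sqrt{A_\circ V_\tau}+\sqrt{2V_\tau/\rho}=\frac{\sqrt{2\delta}+\sqrt{240}}\delta\sqrt{\kappa LV_\tau}\le\frac{16}\delta\sqrt{\kappa LV_\tau}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:soft}}
\begin{proof}
Write $x_j=w_jH_{t-1,j}$ and $F(x)=(\sum_jx_j^{-k})^{-1/k}$. The numbers $p_j=(F(x)/x_j)^k$ sum to one, and $q_{t,j}=p_j^{1+1/k}$. Hence $\sum_jq_{t,j}x_j=F(x)=M_{t-1}$. Jensen's inequality gives $\sum_jq_{t,j}\ge J^{-1/k}\ge e^{-\delta}\ge1-\delta$. The bound on $b_t$ now follows from Lemma~\ref{lem:rec}.

Put $x_j'=w_jz_{t,j}^2$. Then $w_jH_{t,j}\ge x_j+x_j'$, and Lemma~\ref{lem:rec} gives $x_j'\le\delta x_j/(2k)$. The function $F$ is increasing in each coordinate, with $\partial_jF=(F/x_j)^{k+1}$. On the segment from $x$ to $x+x'$, we therefore have
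\[
\partial_jF\ge q_{t,j}\{1+\delta/(2k)\}^{-(k+1)}\ge(1-\delta)q_{t,j}.
\]
Integrating along the segment gives $M_t-M_{t-1}\ge(1-\delta)\sum_jq_{t,j}x_j'=(1-\delta)b_t(X_t,a_t)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:price}}
\begin{proof}
Both $\wh g_t$ and $r$ lie in $[0,G]$, and $\eta G\le\delta/4$. So the prices remain positive.

(a) For each target, $(1-\delta)V_t\le A_t\le A_\circ+D_1\sqrt{TV_t}$. As $A_\circ=o(T)$, this gives $V_t=O(T)$. One weight equals one, so $M_t\le C_3T$ for a constant $C_3$.

The price rises only when $\wh g_t>r$. The maximal score is nonnegative, so in that case $\mu_tr\le b_t(X_t,a_t)\le C_3T$. Thus $\mu_{T+1}\le\max(\eta,2C_3T/r)$. Since $r\eta\ge1/T$ for large $C_*$, we get $\log(\mu_{T+1}/\eta)\le3L$ for large $T$.

Now use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $(\wh g_t-r)^2\le G(\wh g_t+r)$. Taking logarithms in the price recursion gives
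\[
(1-\eta G)\sum_t\wh g_t\le(1+\eta G)Tr+3L/\eta .
\]
Here $3L/\eta=9GL^2/\delta^2\le\delta R/2$ for large $C_*$. Hence $\sum_t\wh g_t\le(1+\delta)Tr+\delta R\le(1-4\delta)R$.

(b) Let $\mathcal N(x)$ be the number of maximal intervals in $\{t\in(T_1,T]:\mu_t>x\}$. Each of them starts at $T_1+1$ or just after an upward crossing of the level $x$. Therefore
\[
\int_0^\infty\mathcal N(x)\,dx\le\eta+\sum_t(\mu_{t+1}-\mu_t)_+\le\eta\Big(1+\sum_t\mu_t\wh g_t\Big).
\]
Write $\mu_t=\int_0^\infty\one(\mu_t>x)\,dx$ and apply the hypothesis to each maximal interval. This gives
\[
\sum_t\mu_t\{W_t-(1-\delta)r\}\le\frac\delta\eta\int_0^\infty\mathcal N(x)\,dx\le\delta\Big(1+\sum_t\mu_t\wh g_t\Big).
\]
The price recursion telescopes to $\sum_t\mu_t(\wh g_t-r)=(\mu_{T+1}-\eta)/\eta\ge-1$. Hence $r\sum_t\mu_t\le1+\sum_t\mu_t\wh g_t$. Adding $1-\delta$ times this inequality to the last display proves the claim.
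\end{proof}

\end{document}
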